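# The Exact Error of Group Sparse Recovery under Unknown Log-Concave Noise, and a Critical Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector has $s$ nonzero groups among $\mathsf g$ groups of size $n$. It is observed through $M$ Gaussian measurements with noise of unknown log-concave density. We give a polynomial-time algorithm that learns its fidelity term from the data. Its error is at most the root of one scalar equation, involving the Fisher information of the Gaussian-smoothed noise and an explicit effective dimension. The analysis reveals the critical group size $\frac{2}{1-\log 2}\log(\mathsf g/s)$. At or above this size, for every log-concave noise, the algorithm matches to first order the best estimator that knows both the support and the noise density. Without noise it then recovers the signal exactly from $(1+o(1))sn$ measurements. Below this size the support has a price. We determine the price exactly when the noise has finite Fisher information and $M$ is much larger than the effective dimension.

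## 1 Introduction

We consider the recovery of a group sparse vector from the measurements
$$y=Ax^*+\xi. \tag{1.1}$$
Here $A\in\mathbb R^{M\times N}$ has independent $N(0,1)$ entries, and the $N=\mathsf gn$ coordinates form $\mathsf g$ groups of size $n$. The vector $x^*$ is fixed and has at most $s$ nonzero groups. The entries of $\xi$ are i.i.d. and independent of $A$, with an unknown log-concave density $f$ of variance $\sigma^2$. We do not assume that $f$ is symmetric, centered or continuous.

Xue, Feng and Wu [1] approach (1.1) through the $\ell_{p,q}$-$\ell_r$ model
$$\min_x\ \|x\|_{p,q}^q+\tfrac1{r\alpha}\|Ax-y\|_r^r, \tag{1.2}$$
and prove that a support shrinking algorithm converges to a stationary point. Their experiments show that the best $r$ depends on the noise, and that larger groups are easier to recover. This raises three questions. What is the smallest possible error? Can it be reached efficiently without knowing the noise? How large must the groups be?

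Our answer involves two quantities. Put $L=\log(\mathsf g/s)$, and define $\Delta\ge0$ and the *effective dimension* $D$ by
$$\Delta-n\log(1+\Delta/n)=2L,\qquad \Lambda=\max\{n,\Delta\},\qquad D=s\Lambda. \tag{1.3}$$
Thus $D=sn$ exactly when $n\ge n_*L$, where $n_*=2/(1-\log2)\approx6.52$. Next, let $I(t)$ be the Fisher information of $f_t=f*N(0,t^2)$. For $0<\kappa<1$, let $\theta=\theta_f(\kappa)$ be the unique root of
$$\theta^2I(\theta)=\kappa. \tag{1.4}$$

Earlier work falls into three classes. The first concerns noiseless or Gaussian data. The group Lasso needs about $2sn$ measurements for long, sparse groups [2, 3]. Message passing with James–Stein shrinkage reaches $sn$ in the iterated limit $\mathsf g\to\infty$, $n\to\infty$ with $s/\mathsf g$ fixed [3, 4]. The minimax rate for groups is known up to constants [5], and the exact constant is known for $n=1$ [6].

The second class treats a fixed noise law when $M/N$ converges to a constant. Equation (1.4) appears there for the best convex loss with known $f$ [7], and Bayes errors are computed in [8]. The scale of a given loss can be tuned from the data [9].

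The third class adapts to unknown noise. Exact constants are known in fixed dimension with finite Fisher information [10, 11]. For irregular symmetric noise, the results of [12, 13, 14] concern rates in location or dense regression problems. Uniform noise of known form is treated in [15].

The main results of this paper are as follows. They assume that $\Lambda$ and $D/\log M$ are large.

1. One polynomial-time algorithm has error at most $\theta_f((1+\epsilon)D/M)$, for every signal, every log-concave $f$ and every $M>(1+\epsilon)D$. It is exact when there is no noise (Theorem 4.4).
2. If $n\ge n_*L$, this error is optimal to first order for every $f$, even among estimators that know $f$ and the support (Theorem 5.1).
3. If $n<n_*L$, it is optimal to first order when $f$ has finite Fisher information and $D/M\to0$. It is optimal up to an absolute constant for every $f$ when $M\ge2D$ (Theorem 5.2). In particular, the value $n_*$ is sharp.

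Several ingredients are borrowed. Rank losses are due to Jaeckel [16], and concave majorants of density quantile functions are used to build losses in [11]. Smoothed Fisher information appears in finite-sample theory in [17]. Forward selection with false discovery thresholds is from [18], and cross-fitting is from [19]. The proof of Theorem 5.1 is an area argument of the kind used in [20].

Section 2 contains preliminaries and Section 3 the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses implementation and examples, and Section 7 concludes. Cited tools are stated in the Appendix.

## 2 Notations and preliminaries

Let $\mathsf S$ be the group support of $x^*$. For a set $\mathsf T$ of groups, $x_{\mathsf T}$ and $A_{\mathsf T}$ are the corresponding restrictions. The increasing rearrangement of a vector $r$ is $r^\uparrow$. The letters $C,c$ denote positive absolute constants unless stated otherwise.

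We identify $a\in\mathbb R^k$ with the step function equal to $\sqrt k\,a_j$ on $(\frac{j-1}k,\frac jk]$. This is an isometry into $L^2(0,1)$, and both norms are written $\|\cdot\|$. The orthogonal projection onto these step functions is $\Pi_k$.

Let $Z\sim N(0,1)$ be independent of $\xi_1$, and put $Y=\xi_1+tZ$. Its density $f_t=e^{-V}$ is smooth and log-concave. Let $F_t$ and $Q_t$ be its distribution and quantile functions. Differentiation gives
$$\mathbb E[Z|Y]=tV'(Y),\qquad \operatorname{Var}(Z|Y)=1-t^2V''(Y),\qquad 0\le t^2V''\le1. \tag{2.1}$$
With $\mathrm h$ denoting differential entropy, define
$$K(t)=t^2I(t),\qquad J_t=f_t\circ Q_t,\qquad \mu_t=-tJ_t',\qquad \Psi(t)=\mathrm h(f_t)-\mathrm h(f).$$
Then $J_t$ is concave and vanishes at $0$ and $1$. Also $\mathbb E[Z|Y]=\mu_t(F_t(Y))$ and $\|\mu_t\|^2=K(t)$.

Given $Y$, every exponential tilt of the law of $Z$ has variance at most $1$, by (A2). Therefore
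$$\mathbb E\big[e^{u(Z-\mathbb E[Z|Y])}\,\big|\,Y\big]\le e^{u^2/2}\qquad(u\in\mathbb R). \tag{2.2}$$

**Proposition 2.1.** *The following hold.*

(i) $\int_0^1\mu_t^{2j}\le(2j-1)!!\,K(t)$ *for* $j\ge1$.

(ii) $I$ *is decreasing, and* $J_t\le J_\rho\le(t/\rho)J_t$ *for* $0<\rho\le t$.

(iii) $\dfrac1{70}\le\dfrac{d}{d\log t^2}\log\dfrac{K}{1-K}\le1$. *In particular $K$ increases from $0$ to $1$, so (1.4) has a unique root.*

(iv) $K(t)\le2\sqrt3\,t/\sigma$ *and* $\Psi(t)\le-35\log(1-K(t))$.

*Proof.* Put $\tau=t^2$. By scaling, it suffices to verify pointwise statements at $t=1$.

(i) For $j\ge2$, integration by parts gives $\mathbb EV'^{2j}=(2j-1)\mathbb E[V'^{2j-2}V'']\le(2j-1)\mathbb EV'^{2j-2}$.

(ii) The first claim follows from (A3). The heat equation gives $\partial_\tau Q_t=V'(Q_t)/2$. Hence $\partial_\tau\log J_t=-V''(Q_t)/2\in[-\frac1{2\tau},0]$, and we integrate.

(iii) Let $\nu=1-V''$. Then $K=\mathbb E[1-\nu]$, and $dK/d\log\tau=\mathbb E[\nu(1-\nu)]$ by (A3). The upper bound is Jensen's inequality.

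For the lower bound, note that $\nu(y)$ and $\nu'(y)$ are the second and third cumulants of the log-concave law of $\xi_1$ given $Y=y$. By (A2), $w=\nu^{-1/2}\ge1$ is $1$-Lipschitz. Let $y_0$ be a mode of $f_1$, and put $w_0=w(y_0)$.

If $w_0\ge4$, then $\nu\le4/w_0^2$ and $V''\ge3/4$ on $|y-y_0|\le w_0/2$. Outside this interval $|V'|\ge3w_0/8$. Markov's inequality and $\mathbb EV'^2\le1$ give $1-K=\mathbb E\nu\le12/w_0^2$. So in every case
$$R:=w_0+3\le7/\sqrt{1-K}.$$
Suppose $w(y)>R$. Then $|y-y_0|>2$. Between $y$ and the point $y'$ two units closer to $y_0$, we have $w\ge2$ and $V''\ge3/4$. Hence $V(y)-V(y')\ge3/2$. It follows that
$$\mathbb P(w>R)\le e^{-3/2}\,\mathbb P(w\ge2)\le\tfrac43e^{-3/2}K\le0.3K.$$
Therefore $\mathbb E[\nu(1-\nu)]\ge0.7K/R^2\ge K(1-K)/70$.

(iv) Hölder's inequality and (i) give $K^3\le3K(\int|\mu_t|)^2$. Moreover $\int|\mu_t|=2t\max f_t\le2t/\sigma$, by (A2). Finally, (A3) and (iii) give $d\Psi=\frac12K\,d\log\tau\le35\,dK/(1-K)$. ∎

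When $\xi=0$, statements (i) and (ii) hold with $K\equiv1$, and we set $\theta_f=0$.

**Lemma 2.2.** *Let $J,\tilde J$ be continuous concave functions on $[0,1]$ that vanish at both ends and have derivatives in $L^2$. If $e^{-\delta}J\le\tilde J\le e^\delta J$ with $\delta\le1$, then $\|\tilde J'-J'\|\le C\sqrt\delta\,\|J'\|$.*

*Proof.* Let $P\ge0$ vanish at both ends, with $P'\in L^2$. Truncating $J'$ and integrating by parts gives $\langle P',J'\rangle=\int P\,d(-J')\ge0$. The same holds for $\tilde J$. Hence $\langle\tilde J',J'\rangle\ge e^{-\delta}\|J'\|^2$ and $\|\tilde J'\|^2\le e^\delta\langle J',\tilde J'\rangle\le e^{2\delta}\|J'\|^2$. Now expand the square. ∎

**Lemma 2.3.** *Let $U_1,\dots,U_k$ be independent and uniform on $(0,1)$, and put $X_j=\mu_t(U_j)$. If $W^2\ge kK(t)$ and $0<\delta\le1$, then*
$$\mathbb E\|X^\uparrow-\sqrt k\mu_t\|^2\le C\sqrt{kK(t)},\qquad \mathbb P\big(\|X^\uparrow-\sqrt k\mu_t\|>\delta W\big)\le Ce^{-c\delta^4W^2}.$$
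*In particular, $k\|\Pi_k\mu_t-\mu_t\|^2\le C\sqrt{kK(t)}$.*

*Proof.* We use $(a-b)^2\le2\big|a|a|-b|b|\big|$ and the formula for the Wasserstein-1 distance in terms of distribution functions. They give $\|X^\uparrow-\sqrt k\mu_t\|^2\le4H$, where
$$H=\int_{\mathbb R}|u|\,\Big|\sum_j\big(\mathbf 1\{X_j\le u\}-\mathbb P(X_j\le u)\big)\Big|\,du.$$
By Proposition 2.1(i), $\mathbb P(|X_1|\ge u)\le K\min\{u^{-2},15u^{-6}\}$. Bounding the expectation of the integrand by its standard deviation gives $\mathbb EH\le C\sqrt{kK}$.

For the tail we use Yurinskii's martingale argument. Replacing $X_j$ by $X_j'$ changes $H$ by at most $(X_j^2+X_j'^2)/2$. So the Doob martingale differences of $H$ have conditional $p$-th absolute moments at most $\mathbb EX_1^{2p}\le2^pp!\,K$. Bernstein's inequality for martingales gives
$$\mathbb P(H-\mathbb EH\ge u)\le\exp\big(-cu^2/(W^2+u)\big).$$
Take $u=\delta^2W^2/8$. The claimed bound is trivial when $\delta^2W\le C$, and otherwise $\mathbb EH\le u$. ∎

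## 3 Motivation and the proposed algorithm

### 3.1 Rank fidelity terms

For a nondecreasing unit vector $a\in\mathbb R^k$, let $P_a$ be the convex hull of its permutations, and put
$$R_a(r)=\langle a,r^\uparrow\rangle=\max_{v\in P_a}\langle v,r\rangle.$$
This function is convex and $1$-Lipschitz. Up to scale, the $\ell_1$ and $\ell_\infty$ fidelity terms with a fitted intercept are of this form.

A *profile* is a nonzero continuous concave function $J$ on $[0,1]$ that vanishes at both ends. Let $a^{(k)}(J)$ be the unit vector proportional to $\big(J(\frac{j-1}k)-J(\frac jk)\big)_{j\le k}$, that is, to $\Pi_k(-J')$. Its entries sum to zero. So the corresponding $R_a$ is nonnegative and polyhedral, and it attains its minimum on every affine subspace.

### 3.2 A motivating proposition

If an estimate has error $t$, its residuals on fresh rows have density $f_t$. The next proposition shows that refitting with the profile $J_t$ reduces the error as long as $kK(t)$ exceeds the number of unknowns by a fixed factor. It is stated at the scale $t=1$. The parameter $\ell$ is needed only in Section 5.

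**Proposition 3.1.** *For $0<\eta\le1$ there are $\gamma,\delta_0,c,C>0$, depending only on $\eta$, with the following property. Let $A\in\mathbb R^{k\times d}$ and $g'\in\mathbb R^d$ be standard Gaussian, and let $\xi\sim f^{\otimes k}$, all independent. Let $\ell\ge0$ and $B^2=kK(1)$, and suppose that*
$$W^2:=B^2+\ell\ge(1+\eta)d,\qquad\|Ba-\sqrt k\mu_1\|\le\delta_0W.$$
*Then, with probability at least $1-Ce^{-cW^2}$, every minimizer of*
$$\mathcal G(h)=B\,R_a(\xi+Ah)+\tfrac\ell2\|h\|^2-\sqrt\ell\,\langle g',h\rangle$$
*satisfies $\|h\|<1-\gamma$.*

*Proof.* Put $\rho=1-2\gamma$, $\rho'=1-\gamma$ and $\delta=\delta_0$. By convexity it suffices to show that $\min_{\|h\|=\rho'}\mathcal G>\min_{\|h\|\le\rho}\mathcal G$. We apply (A1) conditionally on $(\xi,g')$. With fresh standard Gaussian vectors $z$ and $g$, the auxiliary objective is
$$\mathcal A(h)=B\max_{v\in P_a}\big[\langle v,\xi+\|h\|z\rangle-\|v\|\langle g,h\rangle\big]+\tfrac\ell2\|h\|^2-\sqrt\ell\,\langle g',h\rangle.$$
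Put $w=\xi+\rho z$, $U_j=F_\rho(w_j)$ and $\chi=\mu_1(U)$. Let $v_0$ be the permutation of $a$ ordered like $w$. The vectors $\tilde g=(Bg+\sqrt\ell g')/W$ and $g''=(\sqrt\ell g-Bg')/W$ are independent standard Gaussians.

We use Gaussian concentration, Lemma 2.3 and (2.2). Outside an event of probability $Ce^{-c\delta^4W^2}$, each of the following is at most $\delta W$ in absolute value:
$$R_a(w)-\mathbb E_zR_a(w),\qquad\|\tilde g\|-\sqrt d,\qquad\langle g'',\tilde g\rangle/\|\tilde g\|,$$
$$\|\chi^\uparrow-\sqrt k\mu_1\|,\qquad\|\mu_\rho(U)^\uparrow-\sqrt k\mu_\rho\|,\qquad\langle v_0,z-\mu_\rho(U)\rangle.$$
Define $\Theta=B\,\mathbb E_zR_a(w)-\rho W\sqrt d+\ell\rho^2/2$. It depends only on $\xi$.

*Upper bound on the ball.* Take $h_0=\rho\tilde g/\|\tilde g\|$, and put $\omega=\langle g,h_0\rangle$ and $\nu=\rho\sqrt d/W\le\rho$. Then $|\omega-\nu B|\le2\delta W$ and $\|\chi^\uparrow-Ba\|\le2\delta W$.

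By (2.1) and Proposition 2.1(ii), $Q_\rho'=1/J_\rho\ge\rho/J_1\ge\rho\mu_1'$. Thus $Q_\rho-\nu\mu_1$ is nondecreasing, and $w$, $\chi$ and $w-\nu\chi$ are ordered alike. Since $\|v\|\le1$ on $P_a$,
$$\max_{v\in P_a}\big[\langle v,w\rangle-\|v\|\omega\big]\le R_a(w)-\nu R_a(\chi)+(\nu\|\chi\|-\omega)_+\le R_a(w)-\omega+8\delta W.$$
Hence $\mathcal A(h_0)\le\Theta+10\delta W^2$.

*Lower bound on the sphere.* Proposition 2.1(ii) gives $\rho J_1\le\rho J_\rho\le J_1$. By Lemma 2.2, $\|\mu_\rho-\mu_1\|\le C_0\sqrt\gamma\,\|\mu_1\|$ with $C_0\ge2$ absolute. Consequently $\langle v_0,z\rangle\ge(1-C_0\sqrt\gamma)B-3\delta W$. Choosing $v=v_0$ in the maximum, we get for $\|h\|=\rho'$
$$\begin{aligned}\mathcal A(h)&\ge BR_a(w)+\gamma B\langle v_0,z\rangle-\rho'W\|\tilde g\|+\tfrac\ell2\rho'^2\\&\ge\Theta+\gamma\big[(1-C_0\sqrt\gamma)W^2-W\sqrt d\,\big]-5\delta W^2.\end{aligned}$$
Fix $\gamma$ so small that the bracket is at least $\eta W^2/8$, and take $\delta=\gamma\eta/200$. Then $\mathcal A(h)\ge\Theta+20\delta W^2$. Theorem (A1) transfers both bounds to $\mathcal G$, at the levels $\Theta+11\delta W^2$ and $\Theta+19\delta W^2$. ∎

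### 3.3 Algorithm

The inputs are $A,y,s$ and two accuracy parameters $0<\delta\ll\eta\le1/10$, where $1/\eta$ is an integer. Put $\kappa=D/M$.

Split the rows into $1/\eta$ folds of size $m=\lfloor\eta M\rfloor$, and discard the rest. For a fold $\mathcal V$, the $k=(1/\eta-1)m$ rows of the other folds are its *training rows*. For $M\ge\eta^{-2}$ we have $m/\eta\ge(1-\eta)M$ and $k\ge(1-2\eta)M$.

The *empirical profile* $\hat J$ of $r\in\mathbb R^m$ is defined as follows. Let $u_i=1/(1+e^{-i\delta})$, and let $i_0$ be the least integer with $u_{-i_0}\le\delta^3\kappa$. Put $q_i=r^\uparrow_{\lceil mu_i\rceil}$. For $|i|\le i_0$, let $\hat J_i$ be $(u_{i+1}-u_i)/(q_{i+1}-q_i)$ rounded down to an integer power of $e^\delta$. Then $\hat J$ is the least concave majorant of the points $(0,0)$, $(u_i,\hat J_i)$ and $(1,0)$.

> **Fit$(\mathsf T,\mathcal V)$: regression on a fixed support with learned fidelity**
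>
> **Initialization:** $x=0$ and $d=|\mathsf T|n$.
>
> **Iteration:**
> 1. Compute $r=y_{\mathcal V}-A_{\mathcal V}x$ and its empirical profile $\hat J$. Let $v$ be the permutation of $a^{(m)}(\hat J)$ ordered like $r$.
> 2. If $\mathcal T:=\frac Mm\big(\|A_{\mathcal V,\mathsf T}^\top v\|^2-d\big)\le d+10\eta D$, return $(x,v)$.
> 3. Otherwise minimize $R_{a^{(k)}(\hat J)}$ of the training residual over vectors supported on $\mathsf T$. Replace $x$ by a minimizer, chosen by a fixed rule from the training rows.

The selection thresholds are
$$\lambda_j^2=n+(1+4\eta)\Lambda+4\log(s/j),\qquad1\le j\le s.$$

> **ISGA: Iterative Support Growing Algorithm**
>
> **Initialization:** $\mathsf T=\emptyset$.
>
> **Iteration:**
> 1. If $y=Ax$ for some $x$ supported on $\mathsf T$, return $x$.
> 2. Run Fit$(\mathsf T,\mathcal V)$ for every fold. Concatenate the returned vectors $v$ and multiply by $\sqrt\eta$, obtaining a unit vector $v(\mathsf T)$.
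> 3. Find the largest $j\le s$ such that at least $j$ groups $\mathsf i\notin\mathsf T$ satisfy $\|A_{\mathsf i}^\top v(\mathsf T)\|\ge\lambda_j$.
> 4. If no such $j\ge1$ exists, return the estimate of the first fold. Otherwise add to $\mathsf T$ the $j$ groups outside $\mathsf T$ with the largest values.

*Remark.* The vector $v(\mathsf T)$ depends only on $(A_{\mathsf T},y)$. If a call to Fit is undefined or does not terminate, we let $v(\mathsf T)$ be a fixed unit vector for the purpose of the analysis. This does not happen on the event of Theorem 4.4.

*Remark.* The maximum in (1.3) has a simple meaning. In units of $1/(MI(t))$, a selected group contributes $n$ to the squared error. A group that stays below the threshold contributes at most about $\Lambda$.

## 4 Recovery analysis

We choose $\eta$ small in terms of $\epsilon$, then $\delta$ small in terms of $\eta$, then $\zeta\le\eta$ small in terms of $\delta$, and finally $C_\epsilon$ large. Throughout this section,
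$$\Lambda\ge C_\epsilon,\qquad D\ge C_\epsilon\log M,\qquad M>(1+\epsilon)D. \tag{4.1}$$
The constants $C_*,c_*$ depend only on $\eta$ and $\delta$.

Let $\mathcal F$ be the family of sets $\mathsf T$ with $|\mathsf T\setminus\mathsf S|\le\zeta s$. Since $\Lambda\ge\max\{n,2L\}$,
$$\log|\mathcal F|\le s\log2+\zeta s\log\frac{e\mathsf g}{\zeta s}\le2s+\zeta D. \tag{4.2}$$
Every $\mathsf T\in\mathcal F$ has $d=|\mathsf T|n\le2D$ and $d<M$. Almost surely, Step 1 of ISGA stops at such a set exactly when there is no noise and $\mathsf T\supseteq\mathsf S$. It then returns $x^*$. We exclude this case from Lemmas 4.2 and 4.3.

The first lemma shows that false groups do not accumulate, however many rounds are needed.

**Lemma 4.1.** *With probability at least $1-e^{-\eta\zeta D/4}$, every support visited by ISGA belongs to $\mathcal F$.*

*Proof.* The Chernoff exponent $E(u)=\frac12(u-n\log(1+u/n))$ satisfies $E(\Lambda)\ge L$, and $E'\ge1/4$ on $[n,\infty)$. Therefore
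$$\mathbb P(\chi_n^2\ge\lambda_j^2)\le(j/\mathsf g)\,e^{-\eta\Lambda}. \tag{4.3}$$
Put $w=\lfloor\zeta s\rfloor+1$. Suppose the algorithm leaves $\mathcal F$. Let $j_1,j_2,\dots$ be the numbers of groups added in each round, up to and including the round in which it leaves. Their sum is at most $3s$, so there are at most $2^{3s}$ such sequences. There is also a set $\mathsf F$ of $w$ groups outside $\mathsf S$, each $\mathsf i\in\mathsf F$ being added in one of these rounds, say round $l(\mathsf i)$.

Fix the sequence, the set $\mathsf F$ and the map $l(\cdot)$. Define an auxiliary run as follows. In round $l$, it adds the members of $\mathsf F$ assigned to that round. It fills the rest of the $j_l$ places with the unselected groups outside $\mathsf F$ having the largest statistics. On the event that the fixed data describe the true run, the two runs agree.

The unit vector $\tilde v_l$ used in round $l$ of the auxiliary run does not involve the blocks $A_{\mathsf i}$ with $\mathsf i\in\mathsf F$ and $l(\mathsf i)\ge l$. Condition on $y$ and all blocks outside $\mathsf F$, and reveal the remaining blocks round by round. By (4.3), the event has probability at most
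$$\mathbb P\big(\|A_{\mathsf i}^\top\tilde v_{l(\mathsf i)}\|\ge\lambda_{j_{l(\mathsf i)}}\text{ for all }\mathsf i\in\mathsf F\big)\le\prod_{\mathsf i\in\mathsf F}\frac{j_{l(\mathsf i)}}{\mathsf g}e^{-\eta\Lambda}.$$
Summing over maps, sets and sequences gives
$$2^{3s}\binom{\mathsf g}{w}\Big(\frac{3s}{\mathsf g}e^{-\eta\Lambda}\Big)^w\le2^{3s}\Big(\frac{3e}\zeta e^{-\eta\Lambda}\Big)^w\le e^{-\eta\zeta D/4},$$
because $\Lambda\ge C_\epsilon$. ∎

For $x$ supported on $\mathsf T$, write
$$t_1=\|x^*_{\mathsf T}-x\|,\qquad t_2=\|x^*_{\mathsf T^c}\|,\qquad t^2=t_1^2+t_2^2.$$
If $t=0$, we read $K(t)$ and $t_1^2I(t)$ as $0$.

**Lemma 4.2.** *There is a deterministic family $\mathcal N$ of at most $M^{C_*}$ profiles with the following property. Fix $\mathsf T\in\mathcal F$, a fold $\mathcal V$ and a vector $x$ supported on $\mathsf T$. With probability at least $1-C_*e^{-c_*D}$, the quantities in Steps 1 and 2 of Fit satisfy*
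$$\mathcal T\le(1+C\delta)Mt_1^2I(t)+C\delta D. \tag{4.4}$$
*If $K(t)\ge\eta\kappa$, then on the same event $\hat J$ is a multiple of a member of $\mathcal N$, and*
$$\big\|a^{(j)}(\hat J)-\mu_t/\|\mu_t\|\big\|\le C\sqrt\delta\qquad(j=m,k), \tag{4.5}$$
$$\mathcal T\ge(1-C\sqrt\delta)Mt_1^2I(t)-C\delta D, \tag{4.6}$$
$$\langle v,A_{\mathcal V}x^*_{\mathsf T^c}\rangle\ge t_2\Big((1-C\sqrt\delta)\,t_2\sqrt{mI(t)}-\delta\sqrt{m\kappa}\Big). \tag{4.7}$$

*Proof.* If $t=0$, then $A_{\mathcal V}^\top v$ is standard Gaussian and (4.4) is a $\chi^2$ tail bound. So let $t>0$, and put $h=x^*-x$ and $z=A_{\mathcal V}h/t$. The residual $r=\xi_{\mathcal V}+tz$ has i.i.d. entries with density $f_t$. Note that $m\kappa\ge\eta D/2$.

*The profile.* On the grid, $u_i(1-u_i)\ge c\delta^3\kappa$, and $i_0\le C_*\log M$. Binomial tail bounds show that, with the stated probability,
$$|F_t(q_i)-u_i|\le\delta^2u_i(1-u_i)\qquad(-i_0\le i\le i_0+1).$$
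Concavity gives $|J_t'|/J_t\le1/(u(1-u))$. So $\log J_t$ is $1$-Lipschitz in the variable $\log\frac u{1-u}$. Since $Q_t'=1/J_t$, we obtain $\hat J_i=e^{O(\delta)}J_t(u_i)$.

In particular, each ratio $\hat J_{i+1}/\hat J_i$ takes one of $C$ fixed values. Let $\mathcal N$ consist of the profiles built from all such sequences with $\hat J_0=1$. Then $|\mathcal N|\le C^{2i_0}\le M^{C_*}$.

Let $\tilde J$ equal $J_t$ on $[u_{-i_0},u_{i_0}]$ and interpolate $J_t$ linearly on the two remaining intervals. Both $\hat J$ and $\tilde J$ are within a factor $e^{O(\delta)}$ of the concave piecewise linear interpolant of $J_t$ at $0$, $1$ and the grid. Lemma 2.2 therefore gives $\|\hat J'-\tilde J'\|\le C\sqrt\delta\,\|J_t'\|$.

If $K(t)\ge\eta\kappa$, Cauchy–Schwarz and Proposition 2.1(i) give
$$t^2\|\tilde J'-J_t'\|^2\le\int_{\text{end intervals}}\mu_t^2\le\sqrt{6\delta^3\kappa K(t)}\le C\delta K(t).$$
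Thus $\|-t\hat J'-\mu_t\|\le C\sqrt\delta\,\|\mu_t\|$. Since $mK(t)\ge\eta^2D/2$ is large, the last assertion of Lemma 2.3 yields (4.5).

*The statistics.* Put $B^2=mK(t)$, $B_0^2=m\kappa$ and $W=\max\{B,B_0\}$. Let $X=\mathbb E[z|r]$. By Lemma 2.3 and (2.2), with the stated probability,
$$\|X^\uparrow-\sqrt m\mu_t\|\le\delta^2W,\qquad|\langle v,z-X\rangle|\le\delta^2B_0.$$
The restriction of $A_{\mathcal V}$ to $h^\perp$ is independent of $(z,r)$. After adding one independent normal variable, we can write
$$A_{\mathcal V}^\top v=\beta\,h/t+G,\qquad G\sim N(0,I_N),\qquad\beta=\langle v,z\rangle-\langle G,h/t\rangle.$$
With the stated probability, $\big|\|G_{\mathsf T}\|^2-d\big|\le\delta B_0^2$, and the components of $G$ along $h$, $h_{\mathsf T}$ and $h_{\mathsf T^c}$ are at most $\delta^2B_0$ in absolute value. Then $|\beta|\le B+3\delta^2W$. If $K(t)\ge\eta\kappa$, then (4.5) also gives $\beta\ge(1-C\sqrt\delta)B$. Finally,
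$$\Big|\,\|A_{\mathcal V,\mathsf T}^\top v\|^2-d-\frac{\beta^2t_1^2}{t^2}\Big|\le\delta\frac{\beta^2t_1^2}{t^2}+2\delta B_0^2,\qquad\langle v,A_{\mathcal V}x^*_{\mathsf T^c}\rangle\ge\frac{\beta t_2^2}t-\delta B_0t_2.$$
These bounds imply (4.4), (4.6) and (4.7). ∎

**Lemma 4.3.** *With probability at least $1-|\mathcal F|M^{C_*}e^{-c_*D}$, the following holds for all $\mathsf T\in\mathcal F$ and all folds. Fit stops after at most $C_*\min\{M^{C_*},\log(2+M\|x^*\|/\sigma)\}$ iterations. Its output satisfies the conclusions of Lemma 4.2, and*
$$Mt_1^2I(t)\le d+11\eta D. \tag{4.8}$$

*Proof.* For $J\in\mathcal N$, let $x(J)$ be the vector computed from $J$ in Step 3. It depends only on the training rows. By a union bound, Lemma 4.2 holds for $x=0$ and all $x(J)$ simultaneously, for all $\mathsf T$ and $\mathcal V$.

Call $t_1>0$ *admissible for $J$* if, with $t^2=t_1^2+t_2^2$, the profile $J$ satisfies (4.5) for $j=k$ and
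$$kt_1^2I(t)\ge(1+\eta)d+\eta D.$$
Given $\mathsf T$, this is a deterministic condition. On the training rows, the effective noise $\xi+Ax^*_{\mathsf T^c}$ has the log-concave density $f_{t_2}$ and is independent of $A_{\mathsf T}$. Also $(f_{t_2})_{t_1}=f_t$.

Apply Proposition 3.1 to this noise, rescaled by $t_1$, with $\ell=0$. It gives $\|x(J)-x^*_{\mathsf T}\|\le(1-\gamma)t_1$ except with probability $C_*e^{-c_*D}$. Letting $t_1$ decrease to the infimum of the admissible values, we see that the same probability bound covers all admissible $t_1$ at once. Take a union bound over $\mathsf T$, $\mathcal V$ and $J$.

On the resulting event, suppose that Fit does not stop at an iterate equal to $0$ or to some $x(J)$. By (4.4), $Mt_1^2I(t)\ge d+9\eta D$. Hence $K(t)\ge\eta\kappa$, and
$$kt_1^2I(t)\ge(1-2\eta)(d+9\eta D)\ge(1+\eta)d+\eta D.$$
So the normalized $\hat J$ lies in $\mathcal N$, and $t_1$ is admissible for it. The next iterate is again some $x(J)$, and $t_1$ shrinks by the factor $1-\gamma$.

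In particular, no profile is used twice in Step 3. Moreover, continuing requires $\eta\kappa\le t_1^2I(t)\le K(t_1)\le2\sqrt3\,t_1/\sigma$. These two facts give the bound on the number of iterations.

At termination, (4.8) is immediate if $K(t)<\eta\kappa$. Otherwise it follows from (4.6) and the stopping rule. ∎

We can now prove the recovery theorem.

**Theorem 4.4.** *For every $\epsilon\in(0,1)$ there are $\eta,\delta,C_\epsilon$ with the following property. Assume (4.1). Let $x^*$ have at most $s$ nonzero groups, and let the noise have any log-concave density or be zero. With probability at least $1-e^{-D/C_\epsilon}$, the output of ISGA satisfies*
$$\|\hat x-x^*\|\le\theta_f\big((1+\epsilon)D/M\big).$$
*In particular, $\hat x=x^*$ when there is no noise. On this event the algorithm solves at most $C_\epsilon s\min\{M^{C_\epsilon},\log(2+M\|x^*\|/\sigma)\}$ linear programs.*

*Proof.* Fix $\mathsf T\in\mathcal F$ with $t_2>0$, and put $\mathsf U=\mathsf S\setminus\mathsf T$. The restriction of $A_{\mathsf U}$ to $(x^*_{\mathsf U})^\perp$ is independent of $(A_{\mathsf T},y)$. Hence
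$$\|A_{\mathsf U}^\top v(\mathsf T)\|^2=\beta_{\mathsf T}^2+\chi^2_{|\mathsf U|n-1},\qquad\beta_{\mathsf T}:=\langle v(\mathsf T),Ax^*_{\mathsf T^c}\rangle/t_2.$$
The $\chi^2$ variable is at least $|\mathsf U|n-\eta D$, except with probability $C_*e^{-c_*D}$.

Intersect these events over $\mathsf T\in\mathcal F$ with those of Lemmas 4.1 and 4.3. Take $\zeta\le c_*/4$ and $C_\epsilon$ large. By (4.1) and (4.2), the intersection has the required probability. On it, ISGA stops within $2s+1$ rounds at some $\mathsf T\in\mathcal F$. If it stops in Step 1, it returns $x^*$. Suppose that it stops in Step 4.

Let $\bar t$ be the largest error among the estimates of the folds. We claim that
$$Mt_2^2I(\bar t)\le|\mathsf U|\Lambda+C\eta D. \tag{4.9}$$
This is clear if $t_2=0$. It is also clear if the error $t$ of some fold has $K(t)<\eta\kappa$, because $t_2^2I(\bar t)\le t^2I(t)$.

Otherwise (4.7) holds for every fold. Summing over the folds and using that $I$ decreases, we get
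$$\beta_{\mathsf T}\ge(1-C\sqrt\delta)\,t_2\sqrt{(1-\eta)MI(\bar t)}-\delta\sqrt D.$$
No group was selected in Step 3, and $\sum_{j\le s}\log(s/j)\le s$. Therefore
$$\|A_{\mathsf U}^\top v(\mathsf T)\|^2\le\sum_{j\le|\mathsf U|}\lambda_j^2\le|\mathsf U|(n+\Lambda)+5\eta D.$$
Thus $\beta_{\mathsf T}^2\le|\mathsf U|\Lambda+6\eta D$, which proves (4.9).

Add (4.9) to (4.8) for the fold with error $\bar t$. Since $d\le(s-|\mathsf U|)\Lambda+\zeta D$, we obtain
$$MK(\bar t)\le(1+C\eta)D\le(1+\epsilon)D.$$
With noise, this is the assertion, because $K$ is increasing. Without noise $K\equiv1$, and the inequality contradicts (4.1). In that case the algorithm must have stopped in Step 1. ∎

## 5 Lower bounds

In this section, estimators may depend on $f$. The first bound applies even when the support is known.

**Theorem 5.1.** *For $0<\epsilon\le1/2$ there are $C_\epsilon,c_\epsilon>0$ with the following property. Let $d=sn\ge C_\epsilon\log M$ and $M\ge(1+\epsilon)d$. For every log-concave $f$, every set of $s$ groups and every estimator, some $x^*$ supported on that set satisfies*
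$$\mathbb P\big(\|\hat x-x^*\|>(1-\epsilon)\,\theta_f(d/M)\big)\ge c_\epsilon.$$

*Proof.* We work in $\mathbb R^d$, put $\alpha=M/d$, and rescale so that $\theta_f(d/M)=1$. In this proof, $K$ and $\Psi$ are regarded as functions of $\tau=t^2$. Proposition 2.1(iii) and $\alpha K(1)=1$ give
$$\alpha K(\tau)\le\tau^{\epsilon/140}\qquad(\tau\le1). \tag{5.1}$$
We will choose $\omega_0<\omega_1$ and $\eta\le1$ in terms of $\epsilon$. The symbol $o(1)$ denotes a term that tends to $0$ as $C_\epsilon\to\infty$, uniformly in $f$.

Give $x^*$ the prior $N(0,I_d/(d\omega))$. Let $e(\omega)$ be the Bayes squared risk, and let $d\,H(\omega)$ be the mutual information between $x^*$ and $y$ given $A$. Define $\tau(a,\omega)$ by
$$\omega\tau+aK(\tau)=1+\eta.$$
By (5.1) we can fix $\omega_0$ so that $\tau(\alpha,\omega)\ge1-\epsilon/2$ for all $\omega\le2\omega_0$, whatever $\eta$ is.

*An estimator from the first $k$ rows.* Let $\tau=\tau(k/d,\omega)$. Apply Proposition 3.1 at the scale $\sqrt\tau$, with $\ell=d\omega\tau$ and $g'=\sqrt{d\omega}\,x^*$. Then $W^2=(1+\eta)d$. A suitable vector $a$ exists, by normalizing a typical value of $X^\uparrow$ in Lemma 2.3. Up to a constant, $\mathcal G$ is the ridge-penalized rank loss of $x=x^*-\sqrt\tau h$. For $k=0$ we use the estimator $0$.

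Project the estimator onto the ball of radius $2/\sqrt\omega$, and call its error $R_k$. Cauchy–Schwarz on the exceptional event gives, with constants depending on $\eta$,
$$\mathbb E(R_k^2-\tau)_+\le Ce^{-cd}/\omega. \tag{5.2}$$
In particular, $e(\omega)\le\tau(\alpha,\omega)+o(1)$ for $\omega\ge\omega_0$.

*An upper bound for the information.* Take $\omega=\omega_0$. Subtracting the prediction of this estimator shows that the entropy of $y_{k+1}$, given $A$ and $y_1,\dots,y_k$, is at most $\mathrm h(\xi_1+R_kZ)$. Here the three variables are independent.

Let $e^{-V}$ be the density of $\xi_1+\sqrt\tau Z$. By (2.1), the derivative of $u\mapsto\mathbb EV(\xi_1+\sqrt uZ)$ lies in $[0,1/(2\tau)]$. Hence
$$\mathrm h(\xi_1+R_kZ)\le\mathbb EV(\xi_1+R_kZ)\le\mathrm h(f)+\Psi(\tau)+\frac{\mathbb E(R_k^2-\tau)_+}{2\tau}.$$
Sum over $k<M$, using (5.2) and $\tau\ge1/2$. The terms $\Psi(\tau(k/d,\omega_0))$ decrease in $k$. The first is bounded in terms of $\epsilon$, by Proposition 2.1(iv) and $\Psi'\le1/(2\tau)$. Therefore
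$$H(\omega_0)\le\int_0^\alpha\Psi(\tau(a,\omega_0))\,da+o(1). \tag{5.3}$$
To evaluate the integral, put $b=1+\eta$ and consider
$$\Gamma(a,\omega)=a\Psi(\tau)+\tfrac12\big(\omega\tau-b-b\log(\omega\tau/b)\big),\qquad\tau=\tau(a,\omega).$$
The right side is stationary in $\tau$. So $\partial_a\Gamma=\Psi(\tau)$ and $\partial_\omega\Gamma=\frac12(\tau-b/\omega)$. Also $\Gamma(0,\omega)=0$, and $\Gamma(\alpha,\omega)\to0$ as $\omega\to\infty$. The integral in (5.3) therefore equals
$$\frac12\int_{\omega_0}^\infty\Big(\frac b\omega-\tau(\alpha,\omega)\Big)d\omega.$$

*A lower bound for the information.* Reveal $\sqrt{d(\omega-\omega_0)}\,x^*+z$ with $z$ standard Gaussian. After recentering, this turns the prior with parameter $\omega_0$ into the prior with parameter $\omega$. The chain rule and (A4) give
$$H(\omega_0)\ge H(\omega_0)-H(\omega_1)=\frac12\int_{\omega_0}^{\omega_1}\Big(\frac1\omega-e(\omega)\Big)d\omega.$$

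*Comparison.* For $\omega\ge2$, (5.1) gives $b/\omega-\tau=\alpha K(\tau)/\omega\le(2/\omega)^{\epsilon/140}/\omega$. The two bounds on $H(\omega_0)$ thus yield, for $\omega_1\ge2$,
$$\int_{\omega_0}^{\omega_1}\big(\tau(\alpha,\omega)-e(\omega)\big)\,d\omega\le\eta\log\frac{\omega_1}{\omega_0}+\int_{\omega_1}^\infty\Big(\frac2\omega\Big)^{\epsilon/140}\frac{d\omega}\omega+o(1).$$
Choose $\omega_1$, then $\eta$, then $C_\epsilon$, so that the right side is at most $\epsilon\omega_0/4$. The integrand on the left is at least $-o(1)$. Hence $e(\omega)\ge1-\epsilon$ for some $\omega\in[\omega_0,2\omega_0]$.

Suppose an estimator has error above $1-\epsilon$ with probability $p$ under this prior. Its projection onto the ball of radius $2/\sqrt\omega$ has risk at most $(1-\epsilon)^2+C\omega_0^{-1}\sqrt{p+e^{-cd}}$. This must be at least $1-\epsilon$, so $p\ge c_\epsilon$. ∎

Below the critical size, the error is governed by groups that cannot be located.

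**Theorem 5.2.** *Assume $n<n_*L$, so that $D=s\Delta$.*

(i) *If $\Lambda\ge C$ and $M\ge2D$, then for every log-concave $f$ and every estimator, some $x^*$ with $s$ nonzero groups satisfies $\mathbb P\big(\|\hat x-x^*\|\ge c\,\theta_f(D/M)\big)\ge1/2$.*

(ii) *Fix a log-concave $f$ with finite Fisher information $I_0$, and let $\Lambda\to\infty$ and $D/M\to0$. For every $\epsilon\in(0,1)$ and all estimators,*
$$\sup_{x^*}\ \mathbb P\Big(\|\hat x-x^*\|^2\ge(1-\epsilon)\frac D{MI_0}\Big)\to1.$$

*Proof.* Since $\Delta>n$, (1.3) gives $2L\le\Delta\le n_*L$. Arrange the groups in $s$ sections of $G=\lfloor\mathsf g/s\rfloor$ groups each. Our signals have one nonzero group in each section.

(i) Give every nonzero group the same value, so that $\|x^*\|=t$. The Gilbert–Varshamov argument gives $(G/4)^{s/2}$ such signals, any two of which differ in at least $s/2$ sections. Their mutual distances are at least $t$, and the logarithm of their number is at least $D/27$.

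Each $y_k$ has density $f_t$, so the mutual information is at most $M\Psi(t)$. Take $t=\theta_f(10^{-4}D/M)$. Proposition 2.1(iv) gives $M\Psi(t)\le0.007D$. By Fano's inequality, the error is at least $t/2$ with probability at least $1/2$. Proposition 2.1(iii) gives $t\ge c\,\theta_f(D/M)$.

(ii) In each section independently, choose a uniform position $\iota$. Give it the value $tu$, where $u$ is uniform on the unit sphere of $\mathbb R^n$ and
$$Mt^2I_0=\Delta':=(1-\epsilon/2)\Delta.$$
Note that $t\to0$. We show that $\iota$ cannot be guessed, even when the other sections are revealed. The data then reduce to $y=tA_\iota u+\xi$.

Let $\mathbb Q$ be the law under which $y\sim f_t^{\otimes M}$ is independent of $A$. The likelihood ratio with respect to $\mathbb Q$ is
$$\mathcal L(i,u)=\prod_{k\le M}\frac{f(y_k-t(A_iu)_k)}{f_t(y_k)}.$$
Let $\bar{\mathcal L}(i)$ be its average over $u$. For any guess $\hat\iota$ and any real $w$, a change of measure gives
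$$\mathbb P(\hat\iota=\iota)\le\mathbb P\big(\bar{\mathcal L}(\iota)>e^w\big)+e^w/G. \tag{5.4}$$

First we bound $\mathcal L(\iota,u)$. Put $z=A_\iota u$ and $\psi=f'/f$. Given $y$, the $z_k$ are independent, and the $k$-th factor of $\mathcal L$ is the density of $z_k$ with respect to $N(0,1)$. By the two inequalities in (A2), the logarithm of this factor has conditional mean at most $\frac12t^2\mathbb E[\psi(\xi_k)^2|y]$. Its conditional variance is at most $t^2\mathbb E[\psi(\xi_k)^2|y]$.

The average of the $\psi(\xi_k)^2$ tends to $I_0$ in $L^1$, and so does its conditional expectation. Chebyshev's inequality gives
$$\log\mathcal L(\iota,u)\le\Delta'/2+o_P(L). \tag{5.5}$$

Next, $\varrho=\mathcal L(\iota,u)/\bar{\mathcal L}(\iota)$ is the posterior density of $u$ with respect to the uniform law $\pi$. Let $\mathcal C$ be any set determined by the data and $\iota$. Then $\mathbb P(\varrho\le e^w,\ u\in\mathcal C)\le e^w\sup\pi(\mathcal C)$. We claim that
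$$\log\varrho\ge\tfrac n2\log(1+\Delta'/n)-o_P(L). \tag{5.6}$$
By passing to subsequences, we may assume that $n=o(L)$ or $n\asymp L$. In the first case, take $\mathcal C$ to be the whole sphere.

In the second case, let $v$ be the unit vector along $\mathbb E[z|y]$. Lemma 2.3, (2.2) and $I(t)\to I_0$ give $\langle v,z\rangle=(1+o_P(1))\sqrt{\Delta'}$. The component of $A_\iota^\top v$ orthogonal to $u$ has squared norm $\chi^2_{n-1}$. Thus $A_\iota^\top v$ makes an acute angle with $u$ whose squared sine is $n/(n+\Delta')+o_P(1)$. A cap of acute angular radius $\phi$ has measure at most $\sin^{n-1}\phi$. Taking a slightly larger cap around $A_\iota^\top v$ as $\mathcal C$ proves (5.6).

The left side of the first equation in (1.3) is convex in $\Delta$ and vanishes at $0$. So (5.5) and (5.6) give
$$\log\bar{\mathcal L}(\iota)\le\tfrac12\big(\Delta'-n\log(1+\Delta'/n)\big)+o_P(L)\le(1-\epsilon/2)L+o_P(L).$$
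Taking $w=(1-\epsilon/4)L$ in (5.4) shows that $\mathbb P(\hat\iota=\iota)\to0$, uniformly over guesses.

Let $p_{\mathsf i}$ be the posterior probability that group $\mathsf i$ is nonzero. In each section, the largest $p_{\mathsf i}$ has expectation $o(1)$. Hence $\mathbb E\sum_{\mathsf i}p_{\mathsf i}^2=o(s)$. For a unit vector $\hat e$ along $\hat x$,
$$\mathbb E|\langle\hat e,x^*\rangle|\le t\,\mathbb E\sum_{\mathsf i}p_{\mathsf i}\|\hat e_{\mathsf i}\|=o(t\sqrt s).$$
Therefore $\|\hat x-x^*\|^2\ge\|x^*\|^2-\langle\hat e,x^*\rangle^2=(1-o_P(1))\,st^2$. Since $st^2=(1-\epsilon/2)D/(MI_0)$, the proof is complete. ∎

**Corollary 5.3.** *Let $\Lambda\to\infty$, $D/\log M\to\infty$ and $\limsup D/M<1$. Assume one of the following.*

(a) *$n\ge n_*L$, and $f$ is any log-concave density, possibly varying along the sequence.*

(b) *$f$ is a fixed log-concave density with finite Fisher information, and $D/M\to0$.*

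*Then $\theta_f(D/M)$ is the exact minimax error in the following sense. For every $\epsilon>0$, ISGA with suitable fixed parameters has error at most $(1+\epsilon)\theta_f(D/M)$ with probability tending to one, uniformly in $x^*$. No estimator has this property with $1-\epsilon$ in place of $1+\epsilon$.*

*Proof.* For $\kappa$ bounded away from $1$, Proposition 2.1(iii) shows that $\theta_f((1+\epsilon')\kappa)/\theta_f(\kappa)\to1$ as $\epsilon'\to0$, uniformly in $f$. In case (b), $\theta_f(\kappa)^2\sim\kappa/I_0$ as $\kappa\to0$. Now combine Theorems 4.4, 5.1 and 5.2(ii). ∎

If the support is known, the same results apply with a single group of size $sn$. So in case (b), with $n\asymp L$, not knowing the support multiplies the squared minimax error by $\max\{1,\Delta/n\}$. This factor exceeds $1$ exactly when $n<n_*L$.

## 6 Implementation and examples

Step 3 of Fit is a linear program with $O(M^2)$ constraints. Indeed, duality for the assignment problem gives
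$$R_a(r)=\min\Big\{\sum_i\alpha_i+\sum_j\beta_j:\ \alpha_i+\beta_j\ge a_ir_j\text{ for all }i,j\Big\}.$$
The other steps are sorting and linear algebra.

The table gives $\theta_f$ for the three noise laws of [1] and for one asymmetric law. Here $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $c_0=\int\varphi^2/\Phi\approx0.903$. The last two rows follow by rescaling $f_t$ near each jump of $f$, which gives $I(t)\sim c_0/t$.

| Noise | $\theta_f(\kappa)$ |
|---|---|
| $N(0,\sigma^2)$ | $\sigma\sqrt{\kappa/(1-\kappa)}$ |
| Laplace, $\frac12e^{-\lvert u\rvert}$ | $\sim\sqrt\kappa$ as $\kappa\to0$ |
| Uniform on $[-1,1]$ | $\sim\kappa/c_0$ as $\kappa\to0$ |
| Exponential, $e^{-u}\mathbf 1_{u>0}$ | $\sim\kappa/c_0$ as $\kappa\to0$ |

*Remark.* No choice of $p,q,r,\alpha$ in (1.2), including $r=\infty$, matches ISGA for all noise laws. The objective is unchanged when rows of $(A,y)$ are multiplied by independent random signs. This operation turns exponential noise into Laplace noise. Let $\Lambda\to\infty$, $D/\log M\to\infty$ and $D/M\to0$. By Corollary 5.3(b), any estimate computed from the objective (1.2) has worst-case error at least $(1-o(1))\sqrt{D/M}$ under exponential noise. ISGA has error at most $(1+\epsilon)D/(c_0M)$.

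*Remark.* For uniform noise in dimension $d$, [15] reports an upper bound of order $\sqrt d/M$ for an intractable estimator. As we read that statement, it is incompatible with Theorem 5.1. Fano's inequality already forces the order $d/M$, because $M$ measurements carry only $M\Psi(t)=O(Mt)$ nats about a vector of norm $t$.

## 7 Conclusions

The equation $M\theta^2I(\theta)=s\max\{n,\Delta\}$ describes an error that can be reached in polynomial time under unknown log-concave noise. For $n\ge n_*\log(\mathsf g/s)$, neither the unknown support nor the unknown noise law costs anything to first order.

For shorter groups we have not determined the exact minimax constant when the Fisher information is infinite or when $M$ is comparable to $D$. We also do not claim that $D$ is the least number of noiseless measurements from which an efficient algorithm can recover such signals. The proofs require a Gaussian matrix and a known bound $s$, and the constants $C_\epsilon$ have not been optimized.

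## 8 Appendix

We state the cited results in the form used above.

**(A1) Convex Gaussian min-max theorem** [21, Theorem 3]. Let $S,P$ be compact sets and $\psi$ a continuous function. Let $A,z,g$ be independent standard Gaussian arrays, and put
$$\Phi_1=\min_{h\in S}\max_{v\in P}\big[v^\top Ah+\psi(h,v)\big],\qquad\Phi_2=\min_{h\in S}\max_{v\in P}\big[\|h\|\langle z,v\rangle-\|v\|\langle g,h\rangle+\psi(h,v)\big].$$
Then $\mathbb P(\Phi_1<u)\le2\,\mathbb P(\Phi_2\le u)$ for every $u$. If $S,P$ are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi_1>u)\le2\,\mathbb P(\Phi_2\ge u)$.

**(A2) Log-concave densities.** Convolution preserves log-concavity. A log-concave density of variance $\sigma^2$ is at most $1/\sigma$ [22], and its third central moment is at most $2\sigma^3$ in absolute value [23]. Suppose $Z$ has a log-concave density $w$ with respect to $N(0,1)$. Then $\operatorname{Var}\phi(Z)\le\mathbb E\phi'(Z)^2$ for locally Lipschitz $\phi$ [24]. If $w$ is absolutely continuous, then $\mathbb E\log w(Z)\le\frac12\mathbb E(w'/w)(Z)^2$ [25].

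**(A3) Heat flow** [26, 27]. With $\tau=t^2$ and $f_t=e^{-V}$, we have $d\Psi/d\tau=I/2$, $\Psi(0+)=0$ and $dI/d\tau=-\mathbb EV''(Y)^2$. Also $I(t)$ tends to the Fisher information of $f$ as $t\to0$.

**(A4) Information and mean square error** [28]. Let $x$ be square integrable and let $z$ be an independent standard Gaussian vector. The derivative in $u$ of the mutual information between $x$ and $\sqrt u\,x+z$ equals $\frac12\mathbb E\|x-\mathbb E[x\,|\,\sqrt u\,x+z]\|^2$.
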